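# Online Learning from Approximation Oracles at the Nearest-Neighbor Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models can be fitted to a batch of data only approximately. For linear objectives, any approximation algorithm can be converted into an online learner with the same ratio. We give such a conversion for every bounded, nonnegative objective that is Lipschitz in the data point, on any metric space and in any arrival order. The learner stores past points in a hierarchy of randomly created libraries and calls the approximation algorithm polynomially often. Its additive error is an explicit function of the neighbor distances in the stream and of the comparator's losses. We match this function, up to logarithmic factors, with lower bounds built from any given stream. In particular, the error is $\tilde O(\sqrt{\Lambda L^*}+\Lambda)$, where $L^*$ is the optimal loss and $\Lambda$ is the length of the online nearest-neighbor tree. It is $\tilde O(T^{1-1/D})$ on $T$ points of unknown intrinsic dimension $D\ge2$. The same construction gives an efficient algorithm for online Lipschitz regression that is optimal, up to logarithmic factors, on every individual sequence of contexts.

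## 1 Introduction

An online learner commits to a model before it sees the next data point, and is compared with the best model in hindsight. Often that model is hard to compute even in hindsight, and only an $\alpha$-approximation algorithm is available. Can this algorithm be used as a black box to attain the same factor online? Kakade, Kalai and Ligett (2009) showed that it can for linear objectives, and left nonlinear ones open. Many objectives in learning are nonlinear but vary slowly with the data point.

**Example 1.1 (Constrained Prototypes).** A service keeps a set of prototypes subject to budget or diversity constraints. It pays the distance from each request to the closest prototype. Whatever the constraints, this loss is 1-Lipschitz in the request.

**Example 1.2 (Robust Subspace Models).** A signal is encoded in a subspace, in a union of subspaces, or sparsely in a dictionary. The norm of the residual is nonconvex in the model, but it is 1-Lipschitz in the signal.

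In both cases, what has been learned about one point can be reused at nearby points. We determine how much this reuse is worth.

**Problem Formulation (preview).** A model is a 1-Lipschitz loss function $f$ with values in $[0,1]$. Its total loss on the stream $x_1,\dots,x_T$ is $L(f)$. Let $\delta_t$ be the distance from $x_t$ to its nearest predecessor, and let $n_t(r)$ count the points among $x_1,\dots,x_t$ within distance $r$ of $x_t$. Our bounds depend on
$$\Lambda=\sum_t\delta_t\qquad\text{and}\qquad\Psi(f)=\sum_t\int_0^{f(x_t)}\frac{dr}{\sqrt{n_t(r)}}.$$

**Summary of Contributions.**

1. **A general reduction.** From any $\alpha$-approximation oracle we obtain expected loss at most $\alpha L(f)+O(\alpha\log^2T)(\Lambda+\Psi(f))$ for every model $f$, in polynomial time (Theorem 5.3).
2. **Matching lower bounds.** Starting from any stream and any loss profile, we construct instances on which each of the two terms is necessary up to logarithmic factors (Theorem 5.4).
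3. **Improved rates.** Discretizing a $D$-dimensional space and applying the linear reduction gives error $T^{1-1/(D+2)}$. For $D\ge2$ we obtain the optimal exponent $1-1/D$ without knowing $D$. We also obtain a small-loss bound that involves no dimension (Corollary 6.1).
4. **Sequence-optimal regression.** In online Lipschitz regression on any metric space, our regret on each context sequence is within $O(\log^4T)$ of the best guarantee available to a learner that knows this sequence in advance (Theorem 6.2).

**Technical Novelty.** We predict the comparator's loss at a point by adding corrections along a chain of stored neighbors. Learning a correction of size $m$ with step size $\eta$ costs about $m/\eta$ once, and about $\eta m$ at each use. We know neither $m$ nor the number of future uses, but the ratio of the two costs is $\eta^2$ regardless. Creating such a correction at each arriving point with probability of order $\eta^2$ therefore balances the costs everywhere. Doing so for a geometric sequence of step sizes yields a chaining bound with no covering assumption.

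**Paper Organization.** Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives the algorithm, Section 5 the main bounds, and Section 6 their consequences. Complete proofs are in the appendix.

## 2 Related Works

**Online Learning with Offline Oracles.** The linear reduction of Kakade et al. (2009) was made more efficient by Garber (2017) and Hazan et al. (2018). A loss on $K$ points is linear in dimension $K$, which gives error $O(\sqrt{KT})$. Rounding to a net of radius $r$ then gives $rT+\sqrt{Tr^{-D}}$, the baseline quoted above. Some structure is needed even when the oracle is exact (Hazan and Koren, 2016). Other positive results assume random order (Dong and Yoshida, 2023; Sakaue and Yoshida, 2026), smoothed data (Block et al., 2022), or an additively accurate oracle for perturbed objectives (Suggala and Netrapalli, 2020). We assume none of these. Our selection step follows the separate-or-decompose method of Carr and Vempala (2002), Garber (2017) and Hazan et al. (2018).

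**Online Clustering.** Algorithms for particular geometric objectives appear in Cohen-Addad et al. (2021), Hebbar et al. (2026) and Gogate et al. (2026). Bhattacharjee et al. (2023) introduced the squared analogue of $\Lambda$ and used it in a constant-factor bound for $k$-means with extra centers. These methods use the structure of the models, and can have better rates for their own objectives. Ours accesses the models only through the oracle.

**Online Nonparametric Learning.** Rakhlin et al. (2015) obtained worst-case rates nonconstructively. Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017) made chaining algorithmic, and Liautaud et al. (2025) gave efficient optimal algorithms on Euclidean domains. Assigning an online learner to each increment of a chain is their technique. Algorithms that grow a cover from the data (Hazan and Megiddo, 2007; Kuzborskij and Cesa-Bianchi, 2020) can exploit intrinsic dimension, but have worst-case exponent at least $D/(D+1)$. Pasteris et al. (2023) use nearest-neighbor trees for contextual bandits. Foster et al. (2017) study *sequence optimality*, that is, regret bounded by the empirical Rademacher complexity, and characterize it for linear classes. We know of no earlier algorithm with this property for Lipschitz functions on a general metric space.

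**Randomized Creation.** Meyerson (2001) opens a facility with probability equal to the service cost divided by the opening cost. Xu et al. (2025) use this rule to create reusable actions, with an upper confidence bound in place of an unknown service cost. We use the rule when both costs are unknown and only their ratio is available. Nested random samples also underlie skip lists (Pugh, 1990) and metric search structures (Clarkson, 1999).

## 3 Problem Setup

Let $(\mathcal X,d)$ be a metric space, in which we allow distinct points to be at distance zero. Let $\mathcal F$ be a nonempty class of models, each identified with its loss function. The horizon $T\ge2$ is known.

> For $t=1,\dots,T$:
> 1. The learner chooses $f_t\in\mathcal F$, possibly at random.
> 2. The point $x_t\in\mathcal X$ is revealed.
> 3. The learner pays $f_t(x_t)$.

**Assumption 3.1 (Lipschitz losses).** Each $f\in\mathcal F$ maps $\mathcal X$ to $[0,1]$ and satisfies $|f(x)-f(y)|\le d(x,y)$.

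Replacing $d$ by $\min\{d,1\}$ preserves this property, so we take $d\le1$. For a finitely supported vector $a$, write $\langle a,f\rangle=\sum_xa_xf(x)$.

**Assumption 3.2 (Approximation oracle).** For a known $\alpha\ge1$, a deterministic oracle $\mathcal O$ maps each finitely supported probability vector $a$ to a model with
$$\langle a,\mathcal O(a)\rangle\le\alpha\inf_{f\in\mathcal F}\langle a,f\rangle.$$
The learner can evaluate distances and returned models on the points it has seen.

**How restrictive is the Lipschitz assumption?** It places no condition on how the models are parametrized. Every class of $[0,1]$-valued losses satisfies it with $d(x,y)=\sup_f|f(x)-f(y)|$, and any computable metric that dominates this one may be used. A looser metric only weakens the bound.

**Goal of Algorithm Design.** We seek total loss at most $\alpha$ times the optimum plus the smallest possible additive error, using polynomially many operations and oracle calls.

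## 4 Algorithm

The algorithm maintains a prediction $h(z)$ of the comparator's loss at each stored point $z$. It then asks the oracle for a mixture of models that attains these predictions within a factor $\alpha$. Stored points are identified by their arrival times, so repetitions count separately. Set
$$J=\lceil\log_{16}T\rceil,\qquad\eta_j=\tfrac12\,4^{-j},\qquad\gamma=\frac1T,\qquad\beta=\frac\gamma{8J},\qquad u_0=T^{-3}.$$

**Libraries.** We keep libraries $S^0\supseteq\dots\supseteq S^J$, initially empty. Put $S^{J+1}=\emptyset$ and $d(x,\emptyset)=\infty$. A *node* of level $j$ is a pair $(z,j)$ with $z\in S^j$. It has at most one current *link*, leading to a node $(z',j+1)$, and we write $w(z,j)=d(z,z')$. A node without a link has $w(z,j)=\infty$.

The procedure $\mathrm{Create}(x_t)$ has two steps.

1. Draw an independent height $H_t\in\{0,\dots,J\}$ with $\Pr[H_t\ge j]=16^{-j}$, and add $x_t$ to $S^0,\dots,S^{H_t}$.
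2. Give every node with $w(z,j)>2d(z,S^{j+1})$ a new link to a nearest point of $S^{j+1}$.

Each new link of a node is less than half as long as its previous one, and afterwards
$$w(z,j)\le2d(z,S^{j+1}).\tag{1}$$

**Predictions.** The *layers* are the numbers $s=2^{-1},\dots,2^{-\lceil\log_2T\rceil}$. There is one *coordinate* for each pair (node, layer) and each pair (link, layer). A coordinate $c$ has step size $\eta_c=\eta_j$ if it belongs to a level-$j$ node or to a link leaving such a node. It holds two numbers $u_c^+,u_c^-$, initially $u_0$, and has value $\theta_c=u_c^+-u_c^-$.

For $z\in S^0$, follow the current links from $(z,0)$. This visits nodes $(v_0,0),(v_1,1),\dots$ with lengths $w_j=w(v_j,j)$, the last of which is infinite. For each layer $s$, let $k$ be the first index with $w_k>s/(2J)$. Take the layer-$s$ coordinates of the first $k$ links and of the node $(v_k,k)$. Let $P(z)$ collect these coordinates over all layers, and define
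$$h(z)=\sum_{c\in P(z)}\theta_c.$$

For $b\in\mathbb R^{S^0}$ with $\|b\|_1\le1$, the procedure $\mathrm{Update}(b)$ sets, for every coordinate $c$,
$$\xi_c=\sum_{z:\,c\in P(z)}b_z,\qquad u_c^\pm\leftarrow u_c^\pm(1\mp\eta_c\xi_c).$$
This is the Prod update (Cesa-Bianchi et al., 2007) in the two-sided form of Kivinen and Warmuth (1997). We write $e_z$ for the point mass at $z$.

> **Algorithm 1: Chaining by Random Creation**
>
> In round 1, play any oracle output $f_1$, observe $x_1$, and call $\mathrm{Create}(x_1)$. For $t=2,\dots,T$:
>
> 1. If some $z\in S^0$ has $h(z)<-2\gamma$, call $\mathrm{Update}(-\beta e_z)$ and repeat this step.
> 2. Let $Z=\{z\in S^0:h(z)<1\}$. If $Z$ is empty, play $f_1$ and go to step 5.
> 3. Start a fresh run of Hedge on $Z$, with $N=\lceil5T^2\ln T\rceil$ iterations. In iteration $n$:
>    - obtain Hedge's distribution $a^n$ and the model $f^n=\mathcal O(a^n)$;
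>    - give Hedge the gains $y^n(z)=f^n(z)/\alpha-h(z)$;
>    - if $\langle a^n,y^n\rangle\ge2\gamma$, call $\mathrm{Update}(-\beta a^n)$ and return to step 1.
> 4. Play a uniformly random model from $f^1,\dots,f^N$.
> 5. Observe $x_t$ and find a nearest point $z_t\in S^0$. Call $\mathrm{Update}(e_{z_t})$ and then $\mathrm{Create}(x_t)$.

We call the updates in steps 1 and 3 *cuts*. A cut raises predictions that are provably too low for every model. Step 5 lowers the prediction where a loss has just been incurred.

**Computational Complexity.** Lemma A.5 shows that there are $\tilde O(T^{7/2})$ cuts in total. The algorithm therefore makes $\tilde O(T^{11/2})$ oracle calls and polynomially many real arithmetic operations and evaluations. These counts do not depend on $\mathcal F$, the dimension or the aspect ratio.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

**Definition 5.1 (Losses and complexity).** Let $ALG=\sum_tf_t(x_t)$, $L(f)=\sum_tf(x_t)$ and $L^*=\inf_{f\in\mathcal F}L(f)$. Put $\delta_1=1$, $\delta_t=\min_{i<t}d(x_i,x_t)$ for $t\ge2$, and $n_t(r)=|\{i\le t:d(x_i,x_t)\le r\}|$. For a 1-Lipschitz $f:\mathcal X\to[0,1]$, define
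$$\Lambda=\sum_t\delta_t,\qquad\Psi(f)=\sum_t\int_0^{f(x_t)}\frac{dr}{\sqrt{n_t(r)}},\qquad\mathrm{Rad}(f)=\mathbb E\sup_g\sum_t\sigma_tg(x_t).$$
The $\sigma_t$ are independent uniform signs, and the supremum is over 1-Lipschitz $g$ with $|g|\le f$.

Write $\mathbf 1$ for the constant function. Since $n_t(r)=1$ for $r<\delta_t$, we have $1\le\Lambda\le\Psi(\mathbf 1)$. Also $\Psi(f)\le\Psi(\mathbf 1)$.

**Assumption 5.2 (Oblivious stream).** The points $x_1,\dots,x_T$ are arbitrary, but do not depend on the learner's random choices.

### 5.2 Regret Bounds

Throughout, $C$ denotes a universal constant.

**Theorem 5.3 (Regret upper bound).** *Under Assumptions 3.1, 3.2 and 5.2, Algorithm 1 satisfies, for every $f\in\mathcal F$,*
$$\mathbb E[ALG]\le\alpha L(f)+C\alpha\log^2T\cdot\big(\Lambda+\Psi(f)\big).$$

*Proof sketch.*

1. (Lemma A.1) The regret of the predictor splits into one-time creation costs and per-update reuse costs.
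2. (Lemmas A.2 and A.3) Both are controlled by the distances from $x_t$ to the libraries, truncated at $\max\{f(x_t),\delta_t\}$.
3. (Lemma A.4) Averaging over the heights turns these distances into $\Lambda+\Psi(f)$.
4. (Lemma A.5) Each cut pays for itself. Once no cut is found, the mixture in step 4 attains the predictions.

The full proof is in Appendix A.1.

The lower bounds start from an arbitrary stream and hide one random bit in each round. Primes denote quantities computed on the modified stream.

**Theorem 5.4 (Regret lower bound).** *Fix any $x_1,\dots,x_T$ and any 1-Lipschitz $f:\mathcal X\to[0,1]$. Then*
$$\Psi(f)\le1+C\log^2T\cdot\mathrm{Rad}(f).\tag{2}$$
*Moreover, the following hold for every learner, even one that knows $x_1,\dots,x_T$ and has unlimited computation.*

*(a) Take two copies of $\mathcal X$ at distance 1, and present each $x_t$ in an independent random copy. There is a class $\mathcal F'$ satisfying Assumption 3.1, with all losses bounded pointwise by $f$, such that*
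$$\mathbb E[ALG-L^*]=\tfrac12\mathrm{Rad}(f)\ge\frac{\Psi(f)-1}{2C\log^2T},\qquad\mathbb E\sup_{f'\in\mathcal F'}\Psi'(f')\le\sqrt2\,\Psi(f).$$

*(b) Attach two new points to each $x_t$ at distance $\delta_t$, and present a random one of them. There is a class satisfying Assumption 3.1 for which $L^*=0$, $\Lambda'\le5\Lambda$ and $\mathbb E[ALG]=\Lambda/2$.*

The proof is in Appendix A.2. The same lower bounds apply to $\mathbb E[ALG-\alpha L^*]$ for any learner that plays only oracle outputs. To see this, add the scaled models $f'/\alpha$ to the class and let the oracle return the best unscaled model.

## 6 Performance on Structured Streams

### 6.1 Small Losses and Low Dimension

Say that a set has *dimension $D$ with constant $A$* if, for every $r\in(0,1]$, it can be partitioned into at most $Ar^{-D}$ sets of diameter at most $r$.

**Corollary 6.1.** *Algorithm 1 satisfies both of the following bounds.*

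*(a) On every stream, $\mathbb E[ALG]\le\alpha L^*+C\alpha\log^3T\cdot(\sqrt{\Lambda L^*}+\Lambda)$.*

*(b) Suppose that the stream is an interleaving of subsequences, the $i$-th having length $T_i$ and dimension $D_i\ge2$ with constant $A_i\ge1$. Then*
$$\mathbb E[ALG]\le\alpha L^*+C\alpha\log^3T\cdot\sum_i\sqrt{A_i}\,T_i^{1-1/D_i}.$$

The algorithm knows neither the subsequences nor their parameters. The proof is in Appendix A.3.

Theorem 5.4 shows that these rates are optimal up to logarithms. For (a), take $K$ points at mutual distance 1, each repeated $n$ times, and let $f=\mathbf 1$. The two-copy instance has $\Lambda'\le2K$, $L^*\le Kn$ and regret $\Omega(K\sqrt n)$. Theorem 5.4(b) accounts for the term $\Lambda$. For (b), a grid of $T$ points with spacing $T^{-1/D}$ has $\mathrm{Rad}(\mathbf 1)\ge T^{1-1/D}/2$.

### 6.2 Online Regression

In online regression, the learner sees $x_t$, predicts $\hat y_t\in\mathbb R$, and then receives a convex 1-Lipschitz loss $\ell_t:\mathbb R\to\mathbb R$. The contexts are oblivious, but the losses may be chosen adaptively. The regret is
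$$REG=\sum_t\ell_t(\hat y_t)-\inf_f\sum_t\ell_t(f(x_t)),$$
where $f$ ranges over all 1-Lipschitz functions from $\mathcal X$ to $[0,1]$.

No oracle is needed here. In round 1, predict $0$ and call $\mathrm{Create}(x_1)$. Afterwards, predict $\hat y_t=h(z_t)$, call $\mathrm{Update}(\zeta_te_{z_t})$ for a subgradient $\zeta_t\in\partial\ell_t(\hat y_t)$, and call $\mathrm{Create}(x_t)$. Round $t$ takes $\tilde O(t)$ operations.

**Theorem 6.2 (Sequence optimality).** *On every context sequence in every metric space, this algorithm has*
$$\mathbb E[REG]=O(\log^2T)\,\Psi(\mathbf 1)=O(\log^4T)\,\mathrm{Rad}(\mathbf 1).$$
*On the same sequence, with the absolute loss and random binary labels, every learner has $\mathbb E[REG]\ge\mathrm{Rad}(\mathbf 1)/2$, even if it knows the contexts in advance.*

The proof is in Appendix A.4. In particular, the rate in Corollary 6.1(b) holds for regression. The upper bound also covers the square loss with labels in $[0,1]$: extend the loss linearly outside $[0,1]$, rescale it, and clip the predictions.

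## 7 Discussions

**Scope of Optimality.** Our upper and lower bounds differ by a factor $O(\log^4T)$, which we have not closed. Theorem 5.4 chooses a hard class for each stream, so a particular class may admit smaller regret. If all points are far apart, then $\Lambda$ is of order $T$ and Theorem 5.3 is vacuous. Theorem 5.4(b) shows that no guarantee valid for all Lipschitz classes can avoid this.

**Adaptive Streams and Running Time.** Lemma A.4 uses the independence of the stream and the heights, so our analysis does not cover adaptively chosen points. The number of oracle calls is polynomial but large, and we have not tried to reduce it.

## 8 Conclusion

For losses that are Lipschitz in the data, every offline approximation ratio carries over to adversarially ordered streams in polynomial time. The additive price is $\Lambda+\Psi(f)$ up to logarithmic factors, and both terms are necessary. The same predictor gives sequence-optimal Lipschitz regression on every metric space, again up to logarithmic factors.

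## References

- Bhattacharjee, Imola, Moshkovitz, Dasgupta (2023). Online $k$-means clustering on arbitrary data streams. arXiv:2102.09101.
- Block, Dagan, Golowich, Rakhlin (2022). Smoothed online learning is as easy as statistical learning. COLT.
- Carr, Vempala (2002). Randomized metarounding. *Random Structures & Algorithms*.
- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. arXiv:1702.08211.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Clarkson (1999). Nearest neighbor queries in metric spaces. *Discrete & Computational Geometry*.
- Cohen-Addad, Guedj, Kanade, Rom (2021). Online $k$-means clustering. arXiv:1909.06861.
- Dong, Yoshida (2023). A batch-to-online transformation under random-order model. NeurIPS.
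- Foster, Rakhlin, Sridharan (2017). ZigZag: A new approach to adaptive online learning. COLT.
- Gaillard, Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. arXiv:1502.07697.
- Garber (2017). Efficient online linear optimization with approximation algorithms. NeurIPS.
- Gogate, Lu, Woodruff, Zhou (2026). Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216.
- Hazan, Hu, Li, Li (2018). Online improper learning with an approximation oracle. NeurIPS.
- Hazan, Koren (2016). The computational power of optimization in online learning. STOC.
- Hazan, Megiddo (2007). Online learning with prior knowledge. COLT.
- Hebbar, Ge, Kumar, Panigrahi (2026). Learning-augmented algorithms for $k$-median via online learning. arXiv:2603.18157.
- Kakade, Kalai, Ligett (2009). Playing games with approximation algorithms. *SIAM Journal on Computing*.
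- Kivinen, Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*.
- Kuzborskij, Cesa-Bianchi (2020). Locally-adaptive nonparametric online learning. arXiv:2002.01882.
- Liautaud, Gaillard, Wintenberger (2025). Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363.
- Meyerson (2001). Online facility location. FOCS.
- Pasteris, Hicks, Mavroudis (2023). Nearest neighbour with bandit feedback. NeurIPS.
- Pugh (1990). Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*.
- Rakhlin, Sridharan, Tewari (2015). Online learning via sequential complexities. *JMLR*.
- Sakaue, Yoshida (2026). From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457.
- Suggala, Netrapalli (2020). Online non-convex learning: Following the perturbed leader is optimal. ALT.
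- Szarek (1976). On the best constants in the Khinchin inequality. *Studia Mathematica*.
- Xu, Jain, Wilder, Singh (2025). Online decision making with generative action sets. arXiv:2509.25777.

# Appendix

## A Proof Details

We use two published results.

- **Hedge** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $K$ experts, $N$ rounds and gains in an interval of length $R$, suitably tuned exponential weights has average regret at most $R\sqrt{\ln K/(2N)}$ on every gain sequence.
- **Khintchine's inequality** (Szarek, 1976). For real $a_t$, $\ \mathbb E|\sum_t\sigma_ta_t|\ge(\frac12\sum_ta_t^2)^{1/2}$.

### A.1 Proof of Theorem 5.3

Fix a 1-Lipschitz $f:\mathcal X\to[0,1]$. Lemmas A.1–A.4 do not require $f\in\mathcal F$.

For a layer $s$, put $\varphi_s(y)=\min\{y,2s\}-\min\{y,s\}$. This function is nondecreasing, takes values in $[0,s]$, and vanishes for $y\le s$. The sum over layers telescopes, so
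$$\sum_s|\varphi_s(y)-\varphi_s(y')|\le|y-y'|.\tag{3}$$
The function $\tilde f=\sum_s\varphi_s\circ f$ satisfies $f-\gamma\le\tilde f\le f$. We also use that the layers smaller than any $R\ge0$ sum to at most $2R$.

Give each layer-$s$ coordinate a target value:

- $\theta_c^*=\varphi_s(f(z))$ for the node $(z,j)$;
- $\theta_c^*=\varphi_s(f(z))-\varphi_s(f(z'))$ for a link from $(z,j)$ to $(z',j+1)$.

Then $|\theta_c^*|\le1$. The targets telescope within each layer, so at all times
$$\sum_{c\in P(z)}\theta_c^*=\tilde f(z).\tag{4}$$

Call a coordinate *used* if it belongs to some $P(z)$ at some update. Define the creation cost and the current reuse cost of $z$ by
$$B=\sum_{c\text{ used}}\frac{2u_0+|\theta_c^*|\ln(1/u_0)}{\eta_c},\qquad U(z)=\sum_{c\in P(z)}\eta_c|\theta_c^*|.$$

**Lemma A.1 (Regret of the predictor).** *For any finite sequence of calls $\mathrm{Update}(b)$, interleaved with calls to $\mathrm{Create}$,*
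$$\sum_{\text{updates}}\langle b,h-\tilde f\rangle\le B+\sum_{\text{updates}}\|b\|_1\sum_z|b_z|\,U(z),$$
*where $h$ and $U$ are evaluated just before each update.*

*Proof.* Consider one coordinate and drop its subscript. Each update changes $u^++u^-$ by $-\eta\xi\theta$. Hence $\eta\sum\xi\theta=2u_0-u^+-u^-$, where $u^\pm>0$ are the final values.

Suppose that $\theta^*\ge0$. Since $|\eta\xi|\le1/2$, and $\ln(1-y)\ge-y-y^2$ on that range,
$$u^+\ge\theta^*\ln u^+\ge\theta^*\Big(\ln u_0-\eta\sum\xi-\eta^2\sum\xi^2\Big).$$
The case $\theta^*<0$ is symmetric, using $u^-$. In both cases,
$$\sum\xi(\theta-\theta^*)\le\frac{2u_0+|\theta^*|\ln(1/u_0)}\eta+\eta|\theta^*|\sum\xi^2.$$
Sum this over the used coordinates. By (4), each update contributes $\langle b,h-\tilde f\rangle$ to the left side. On the right side, use $\xi_c^2\le\|b\|_1\sum_{z:c\in P(z)}|b_z|$. ∎

Let $\Delta_{t,i}$ be the distance from $x_t$ to $S^i$ just before $\mathrm{Create}(x_t)$. Put
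$$m_t=\max\{f(x_t),\delta_t\},\qquad Y_t=\sum_{i=0}^{J+1}4^{-i}\min\{\Delta_{t,i},m_t\}.$$

**Lemma A.2 (Creation cost).** *On every run,*
$$B\le O(1)+36J\ln T\sum_t\sum_{j\le H_t}4^j\min\{\Delta_{t,j+1},m_t\}.$$
*The right side is always $O(T^{3/2}\log^2T)$, and its expectation is at most $O(1)+144J\ln T\sum_t\mathbb E[Y_t]$.*

*Proof.* There are at most $T(J+1)$ nodes, each with at most $T$ links over time. So there are $O(T^2\log^2T)$ coordinates. Since $1/\eta_c\le8\sqrt T$, the terms $2u_0/\eta_c$ sum to $O(1)$.

Fix a node $(x_t,j)$ and let $m=\min\{\Delta_{t,j+1},f(x_t)\}$. From the end of $\mathrm{Create}(x_t)$ onward, $w(x_t,j)\le\Delta_{t,j+1}$.

- A used coordinate of the node has $s<2J\Delta_{t,j+1}$. Its target is nonzero only if $s<f(x_t)$. These targets therefore sum to at most $4Jm$.
- Consider a link of length $w$ leaving the node. If it has a used coordinate with nonzero target, then $2Jw\le s<f(x_t)+w$, so $w\le m$. By (3), the absolute targets of this link sum to at most $w$. Successive link lengths at least halve, so all links of the node contribute at most $2m$.

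The total is at most $6Jm$. Multiplying by $\ln(1/u_0)/\eta_j=6\cdot4^j\ln T$ proves the inequality. The worst-case bound follows from $4^J\le4\sqrt T$. For the expectation, the event $H_t\ge j$ has probability $16^{-j}$ and is independent of $\Delta_{t,j+1}$. ∎

**Lemma A.3 (Reuse cost).** *At all times $U(z)\le4J$ for every $z\in S^0$. In round $t\ge2$, before $\mathrm{Create}(x_t)$, we have $U(z_t)\le160JY_t$.*

*Proof.* Let $v_j,w_j$ describe the path from $z$. The part of the path used by layer $s$ has at most $J$ links, each of length at most $s/(2J)$. It stays within distance $s/2$ of $z$. Hence a layer-$s$ coordinate in $P(z)$ has a nonzero target only if $s<2f(z)$.

Consider the coordinates of $P(z)$ at level $j$.

- Those of the node have $s<2Jw_j$. Their targets sum to at most $4J\min\{w_j,f(z)\}$.
- Those of the link have $s\ge2Jw_j$. They contribute only if $w_j<f(z)$, and then at most $w_j$ by (3).

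Therefore
$$U(z)\le\frac{5J}2\sum_j4^{-j}\min\{w_j,f(z)\}\le4J.\tag{5}$$

Now let $z=z_t$. Define $R_j=2\sum_{i\le j}3^{j-i}\Delta_{t,i}$, so that $R_{j+1}=3R_j+2\Delta_{t,j+1}$. We have $d(x_t,v_0)=\Delta_{t,0}\le R_0$. If $d(x_t,v_j)\le R_j$, then (1) gives
$$w_j\le2(R_j+\Delta_{t,j+1})\le R_{j+1},$$
and, if the path continues, $d(x_t,v_{j+1})\le R_j+w_j\le R_{j+1}$. By induction, $w_j\le R_{j+1}$ along the whole path. Hence
$$\sum_j4^{-j}\min\{w_j,m_t\}\le2\sum_{j=0}^J4^{-j}\sum_{i\le j+1}3^{j+1-i}\min\{\Delta_{t,i},m_t\}\le8Y_t\sum_{k\ge0}(3/4)^k=32Y_t.$$
Since $f(z_t)\le f(x_t)+\delta_t\le2m_t$, inequality (5) gives $U(z_t)\le5J\cdot32Y_t$. ∎

**Lemma A.4 (Distances to the libraries).** $\sum_t\mathbb E[Y_t]\le3(\Lambda+\Psi(f))$.

*Proof.* Fix $t$ and $r$, and let $n=n_t(r)$. For $i\le J$, each of the $n-1$ predecessors within distance $r$ lies in $S^i$ independently with probability $q=16^{-i}$. Thus
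$$\Pr[\Delta_{t,i}>r]=(1-q)^{n-1}\le\min\{1,16^i/n\},$$
because $nq(1-q)^{n-1}$ is a binomial probability. The upper bound also holds for $i=J+1$, since $16^{J+1}\ge n$. Summing two geometric series gives
$$\sum_i4^{-i}\Pr[\Delta_{t,i}>r]\le\sum_{i\ge0}\min\{4^{-i},4^i/n\}\le\frac3{\sqrt n}.$$
Integrate over $r\in[0,m_t]$ to obtain
$$\mathbb E[Y_t]\le3\int_0^{m_t}\frac{dr}{\sqrt{n_t(r)}}\le3\delta_t+3\int_0^{f(x_t)}\frac{dr}{\sqrt{n_t(r)}}.$$
Now sum over $t$. ∎

**Lemma A.5 (Selection).** *Algorithm 1 makes $O(T^{7/2}\log^3T)$ cuts. Let $h_t$ be the predictor on entering step 5 of round $t$. Conditionally on the heights, for every $f\in\mathcal F$,*
$$\mathbb E[f_t(z_t)]\le\alpha\big(h_t(z_t)+3\gamma\big),\qquad\sum_{t\ge2}h_t(z_t)\le\sum_{t\ge2}f(z_t)+B+\sum_{t\ge2}U(z_t).$$

*Proof.* Every cut $\mathrm{Update}(-\beta a)$ satisfies $\langle a,h\rangle\le\langle a,f\rangle-2\gamma$. In step 1 this holds because $f\ge0$. In step 3 it holds because $\langle a,\mathcal O(a)\rangle/\alpha\le\langle a,f\rangle$.

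Since $\tilde f\ge f-\gamma$, a cut adds at least $\beta\gamma$ to the left side of Lemma A.1. By Lemma A.3, it adds at most $4J\beta^2=\beta\gamma/2$ to the sum on the right side. So at any moment when $M$ cuts have been made,
$$\sum_{\text{completed }t\ge2}\big(h_t(z_t)-\tilde f(z_t)\big)+\frac{M\beta\gamma}2\le B+\sum_{\text{completed }t\ge2}U(z_t).\tag{6}$$
Step 1 ensures $h_t\ge-2\gamma$, so each summand on the left is at least $-2$. Lemmas A.2 and A.3 now give $M=O(T^{7/2}\log^3T)$. In particular, every round terminates. The second claimed inequality follows from (6) and $\tilde f\le f$.

Given the heights, only the draws in step 4 are random, and they do not affect the state. If $z_t\notin Z$, then $f_t(z_t)\le1\le h_t(z_t)$. Otherwise the last Hedge run ended without a cut. Its gains lie in $[-1,2]$, so every $z\in Z$ satisfies
$$\frac1N\sum_ny^n(z)\le2\gamma+3\sqrt{\frac{\ln T}{2N}}\le3\gamma.$$
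Taking $z=z_t$ proves the first inequality. ∎

*Proof of Theorem 5.3.* Round 1 costs at most $\delta_1=1$. For $t\ge2$, we have $f_t(x_t)\le f_t(z_t)+\delta_t$ and $f(z_t)\le f(x_t)+\delta_t$. Lemma A.5 gives
$$\mathbb E[ALG]\le\Lambda+3\alpha+\alpha\Big(L(f)+\Lambda+\mathbb E[B]+\sum_{t\ge2}\mathbb E[U(z_t)]\Big).$$
By Lemmas A.2–A.4, the last two terms in parentheses total $O(1)+O(J\log T)(\Lambda+\Psi(f))$. Since $J=O(\log T)$ and $\Lambda\ge1$, the theorem follows. ∎

### A.2 Proof of the Lower Bound (Theorem 5.4)

We use the standard device of disjoint bumps with random signs. The next lemma finds enough bumps without any doubling assumption.

**Lemma A.6 (Packing).** *Let $\rho,K>0$, and let $I$ be a set of time indices. Suppose that each $t\in I$ has $f(x_t)\ge\rho$ and at most $K$ indices $i\in I$ with $d(x_i,x_t)\le\rho$. Then*
$$\mathrm{Rad}(f)\ge\frac{\rho|I|}{128\sqrt K}.$$

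*Proof.* We induct on the least integer $k\ge0$ with $K<256^k$. If $K<1$, then $I$ is empty and there is nothing to prove.

Otherwise, repeat the following while possible. Choose a surviving index $t\in I$ with more than $K/256$ surviving indices within distance $\rho/8$. Declare $x_t$ a *center*, and delete all surviving indices within distance $\rho$ of it. Each step deletes at most $K$ indices, and the centers are more than $\rho$ apart.

Suppose that at least half of $I$ survives. The survivors satisfy the hypothesis with parameters $\rho/8$ and $K/256$. By induction,
$$\mathrm{Rad}(f)\ge\frac{(\rho/8)(|I|/2)}{128\sqrt{K/256}}=\frac{\rho|I|}{128\sqrt K}.$$

Otherwise there are $M\ge|I|/(2K)$ centers $c_1,\dots,c_M$. Put $\psi_i(x)=\max\{0,\rho/2-d(x,c_i)\}$. No two of these functions are positive at the same point. If $\psi_i(x)>0$ and $\psi_j(y)>0$ with $i\ne j$, then
$$\psi_i(x)+\psi_j(y)=\rho-d(x,c_i)-d(y,c_j)\le d(x,y).$$
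Hence every signed sum $g=\sum_i\pm\psi_i$ is 1-Lipschitz. Also $|g|\le f$, because $f(x)\ge\max\{0,\rho-d(x,c_i)\}$.

Each $\psi_i$ is at least $3\rho/8$ at more than $K/256$ indices. Choosing the best signs and applying Khintchine's inequality gives
$$\mathrm{Rad}(f)\ge\sum_i\mathbb E\Big|\sum_t\sigma_t\psi_i(x_t)\Big|\ge M\cdot\frac{3\rho}8\sqrt{\frac K{512}}\ge\frac{M\rho\sqrt K}{64}\ge\frac{\rho|I|}{128\sqrt K}.\qquad∎$$

*Proof of (2).* Write $\Psi(f)=\int_0^1G(r)\,dr$, where $G(r)=\sum_{t:f(x_t)>r}n_t(r)^{-1/2}\le T$. Fix $r>0$. For $K\in\{1,4,\dots,4^{\lceil\log_4T\rceil}\}$, let
$$I_K=\{t:f(x_t)>r,\ n_t(r)\le K\}.$$
A ball of radius $r/2$ contains at most $K$ indices of $I_K$, since the latest of them is within distance $r$ of all the others. Lemma A.6 with $\rho=r/2$ gives $|I_K|/\sqrt K\le256\,\mathrm{Rad}(f)/r$. Assigning each $t$ to the smallest $K\ge n_t(r)$, we obtain
$$G(r)\le2\sum_K\frac{|I_K|}{\sqrt K}\le\frac{512(1+\lceil\log_4T\rceil)\,\mathrm{Rad}(f)}r.$$
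Integrate this over $[1/T,1]$, and use $G\le T$ on $[0,1/T]$. ∎

*Proof of (a).* Work on $\mathcal X\times\{\pm1\}$, with distance $d$ within a copy and distance 1 across copies. The stream is $(x_t,\sigma_t)$. Let $\mathcal F'$ consist of the functions
$$(x,\sigma)\mapsto\tfrac12\big(f(x)-\sigma g(x)\big),\qquad g\text{ 1-Lipschitz},\quad|g|\le f.$$
They are 1-Lipschitz and take values in $[0,f(x)]$. The learner's model in round $t$ is independent of $\sigma_t$, so $\mathbb E[ALG]=L(f)/2$. By definition, $\mathbb E[L^*]=(L(f)-\mathrm{Rad}(f))/2$. This gives the regret, and (2) gives its lower bound.

Next, $n'_t(r)$ is distributed as $1+\mathrm{Bin}(n_t(r)-1,1/2)$. Thus $\mathbb E[1/n'_t(r)]\le2/n_t(r)$, and Jensen's inequality gives $\mathbb E[n'_t(r)^{-1/2}]\le\sqrt{2/n_t(r)}$. Every $f'\in\mathcal F'$ satisfies $\Psi'(f')\le\sum_t\int_0^{f(x_t)}n'_t(r)^{-1/2}dr$. Taking expectations proves the last claim. ∎

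*Proof of (b).* Join two leaves $x_t^+,x_t^-$ to $x_t$ by edges of length $\delta_t$. Use the induced distances, truncated at 1, and present $x_t^{\sigma_t}$ in round $t$. For $\tau\in\{\pm1\}^T$, let $f_\tau$ equal $\delta_t$ at each leaf $x_t^{-\tau_t}$ and zero elsewhere.

A leaf of round $t$ is at distance at least $\delta_t$ from every other point, so $f_\tau$ is 1-Lipschitz. Every model has expected loss $\delta_t/2$ in round $t$, whereas $f_\sigma$ has total loss zero.

To bound $\Lambda'$, make each $t\ge2$ a child of a nearest predecessor in the original stream. If $t$ is the first child of $i$, then $\delta'_t\le2\delta_t+\delta_i$. Otherwise, let $i$ be the previous child of the same parent. Then $\delta'_t\le2\delta_t+2\delta_i$. Also $\delta_1'=\delta_1$. Each $\delta_i$ receives total coefficient at most $2+1+2$, so $\Lambda'\le5\Lambda$. ∎

### A.3 Proof of Corollary 6.1

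Suppose that the indices are partitioned into $M$ cells of diameter at most $r$. The $i$-th arrival in a cell has $n_t(r)\ge i$. Therefore
$$\sum_t\frac1{n_t(r)}\le M(1+\ln T),\qquad\sum_t\frac1{\sqrt{n_t(r)}}\le2\sqrt{MT}.\tag{7}$$

*(a)* Joining each point to a nearest predecessor gives a tree of length $\Lambda-1$. A walk around this tree has length $2(\Lambda-1)$. For $r\le1$, cutting the walk into pieces of length $r$ gives a partition with $M\le2\Lambda/r$. By Cauchy–Schwarz and (7),
$$\Psi(f)^2\le L(f)\int_0^1\min\Big\{T,\frac{2\Lambda(1+\ln T)}r\Big\}dr\le2(1+\ln T)^2\Lambda L(f).$$
Substitute this into Theorem 5.3 and take the infimum over $f$.

*(b)* First consider a single stream of dimension $D\ge2$ with constant $A$. With $r_0=T^{-1/D}$, inequality (7) gives
$$\Psi(\mathbf 1)\le Tr_0+2\sqrt{AT}\int_{r_0}^1r^{-D/2}dr\le Tr_0+2\sqrt{AT}\,r_0^{1-D/2}\ln\frac1{r_0}\le T^{1-1/D}(1+\sqrt A\ln T).$$
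Passing to a subsequence can only decrease $n_t(r)$. Hence $\Psi(\mathbf 1)$ for an interleaving is at most the sum of its values on the subsequences. Now apply Theorem 5.3 with $\Lambda+\Psi(f)\le2\Psi(\mathbf 1)$. ∎

### A.4 Proof of Theorem 6.2

Round 1 contributes at most 1. For $t\ge2$ and any comparator $f$, convexity and $|\zeta_t|\le1$ give
$$\ell_t(\hat y_t)-\ell_t(f(x_t))\le\zeta_t\big(h(z_t)-f(x_t)\big)\le\zeta_t\big(h(z_t)-\tilde f(z_t)\big)+\delta_t+\gamma.$$
By Lemma A.1, the regret against $f$ is at most $\Lambda+1+B+\sum_{t\ge2}U(z_t)$ on every run.

The bounds on $B$ and $U(z_t)$ in Lemmas A.2 and A.3 only increase when $m_t$ is replaced by 1. They then depend on the contexts and heights alone, so they hold for all comparators and losses at once. Lemma A.4 with $f=\mathbf 1$ yields $\mathbb E[REG]=O(\log^2T)\Psi(\mathbf 1)$. The second bound follows from (2) and $\mathrm{Rad}(\mathbf 1)\ge\mathbb E|\sum_t\sigma_t|\ge1$.

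For the lower bound, let $\ell_t(y)=|y-(1-\sigma_t)/2|$. Any prediction has expected loss at least $1/2$. For a 1-Lipschitz $g$ with $|g|\le1$, the comparator $(1-g)/2$ has loss $(1-\sigma_tg(x_t))/2$ in round $t$. Optimizing over $g$ and taking expectations gives $\mathbb E[REG]\ge\mathrm{Rad}(\mathbf 1)/2$. ∎
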